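\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Regulation of service durations by a planner who cannot see the queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the customers of a single-server queue with Poisson arrivals dynamically choose their service durations, the best price that depends only on the duration is quadratic. One argument for such a price is that the queue may be impossible to monitor. However, a planner who bills the customers still knows when past services began and ended. This work asks what can be achieved with that record. The setting is a server whose capacity is binding, a demand curve with a continuous nonzero derivative near capacity, light-tailed durations, and a waiting cost $\gamma$ that tends to zero. The quadratic price then loses welfare of order $\gamma^{1/2}$, and full monitoring reduces the loss to order $\gamma^{2/3}$. It is shown that the smallest loss without monitoring is asymptotic to
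\[
\left[\frac{\gamma^2\log(1/\gamma)\log\log(1/\gamma)}{6K\eta}\right]^{1/3},
\]
where $\eta$ is the absolute slope of the demand curve and $K$ is a universal constant defined by a boundary problem for Brownian motion. This loss is attained by quoting each customer a fixed rate when his service begins.
\end{abstract}

\noindent{\bf AMS Subject Classification:} 60K25, 90B22, 93E20.

\section{Introduction}

The classical theory of queue regulation treats two cases. In \cite{Naor} decisions are based on the queue length, and in \cite{EH} they are based on long-run averages. The same division appears when the decision is how long a service should last. In \cite{Hopp} the duration is adapted to the queue length. In the model of Jacobovic \cite{J}, each customer watches his random marginal utility and decides when to leave, and the planner charges a function of the duration alone. The main result of \cite{J} is that a quadratic function is optimal in this class.

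Subsection 4.2 of \cite{J} notes that prices which depend on the queue length can do better. It defends the smaller class on two grounds: the queue may be hard to monitor, and a customer may object to a bill that depends on arrivals during his service. Neither ground prevents the planner from using her own billing record. A parking application, which is the first motivating example in \cite{J}, does not see the drivers who wait for a spot. It does know that the spot has changed hands twenty times since it was last left vacant, and how long each driver stayed. How well can the queue be regulated with this information?

The two extreme cases are understood in related models with controlled arrivals. Kim and Randhawa \cite{KR} showed that queue-length pricing changes the scale of the loss from a square root to a cube root, up to a logarithmic factor. Qu and Varma \cite{QV} removed this factor and proved a matching lower bound. In terms of a small waiting cost $\gamma$, the two scales are $\gamma^{1/2}$ and $\gamma^{2/3}$. The dynamic policies in both papers observe the queue.

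Less is known in between. Larson \cite{Larson} used records of service times to estimate an unseen queue. Control of a state which is observed only when it vanishes was studied for inventories in \cite{BCS}. The closest model to ours is that of Garc\'ia, Diaz-Infante and Minj\'arez-Sosa \cite{GDM}, who control the service rate of a queue in which only zero waiting times are observed, and prove that a discounted-optimal policy exists. Hassin and Ravner \cite{HR} use memory to improve admission control in an unobservable queue. To our knowledge, the size of the optimal loss has not been determined for a planner who sees only the activity of the server.

The main result of this work gives this loss as $\gamma\downarrow0$, including its leading constant. It assumes that capacity is binding, that demand is smooth with a nonzero slope near capacity, and that durations are light-tailed (Assumption \ref{as}). The billing record turns out to recover the exponent $2/3$ of full monitoring. What it cannot recover is a factor of order $[\log(1/\gamma)\log\log(1/\gamma)]^{1/3}$. The same order is attained by a tariff that only counts the customers served since the server was last idle.

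The proof starts from the fact that during a busy period the planner learns nothing about the arrivals, except that the period continues. Her policy is therefore a boundary, chosen blindly, that a random walk must not cross. The cost of keeping the walk away from the boundary is governed by the law of the iterated logarithm. The gain from doing so is governed by a Brownian problem.

Section \ref{sec:model} recalls the model, and Section \ref{sec:planner} defines the planner's problem. Section \ref{sec:main} states and discusses the main result. Section \ref{sec:proof} proves it, with the technical lemmata deferred to the Appendix. Section \ref{sec:future} lists some open questions.

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $x^+\equiv x\vee0$, $x^-\equiv(-x)^+$ and $E[X;\Gamma]\equiv EX1_\Gamma$. The notation $f\sim g$ means that $f/g\to1$. Implicit constants may depend on the arrival rate, the law of the utilities and parameters declared fixed, but not on $\gamma$.

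\section{Model description}\label{sec:model}

The model is that of \cite{J}. Customers arrive at an initially empty single-server queue in a Poisson stream of rate $\lambda$. They are served in order of arrival, without preemption, balking or reneging, and the server is never idle while somebody waits. Customer $i$ has a marginal utility $V_i(s)$ after $s$ units of service. The processes $V,V_1,V_2,\ldots$ are iid and independent of the arrivals. They are nonincreasing and right-continuous, and $V(0)$ is positive and square-integrable. Utilities and prices are stated net of the server's operating cost.

A customer who waits $w$ and is served for $s$ contributes
\[
\int_0^sV_i(t)\,dt-\gamma w
\]
to the social welfare. In \cite{J} the waiting costs are independent random variables with mean $\gamma$. No decision depends on them, so we replace them by their mean.

A customer who is charged a constant rate $x$ per unit of service time, and who breaks ties by leaving, departs at
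\[
S_i(x)\equiv\inf\{s\ge0;\,V_i(s)\le x\}.
\]
Define $S(x)$ from $V$ in the same way. The \emph{demand curve} is $D(x)\equiv\lambda ES(x)$. The following is assumed throughout.

\begin{assumption}\label{as}
There is $x_0>0$ such that $D(x_0)=1$. The function $D$ is continuously differentiable near $x_0$, and $\eta\equiv-D'(x_0)>0$. For some $x_1\in(0,x_0)$ and $\theta>0$, $Ee^{\theta S(x_1)}<\infty$.
\end{assumption}

For instance, let $V(s)=(T-s)^+$, as in Section 6 of \cite{J}, where $T$ is positive, bounded and continuously distributed. Then $D(x)=\lambda E(T-x)^+$. Assumption \ref{as} holds whenever $\lambda ET>1$, with $\eta=\lambda P(T>x_0)$. The example of a constant marginal value in \cite{J} is not covered, because its demand curve is a step function.

Let $A_i$ be the time between arrivals $i$ and $i+1$, and let $S_i$ be the service duration of customer $i$. His waiting time $W_i$ and the idle time $I_i$ that follows his departure satisfy $W_1=0$ and
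\begin{equation}\label{lindley}
W_{i+1}=(W_i+S_i-A_i)^+,\qquad I_i=(W_i+S_i-A_i)^-.
\end{equation}

\section{The social planner's problem}\label{sec:planner}

A \emph{policy} is a sequence of nonnegative random variables $(S_i)$ which is stable, in the sense that $EW_n<\infty$ for all $n$ and $EW_n/n\to0$. Its \emph{loss} is
\[
R\equiv\lambda E\int_0^{S(x_0)}V(t)\,dt-\liminf_{n\to\infty}\frac\lambda n\sum_{i=1}^nE\left[\int_0^{S_i}V_i(t)\,dt-\gamma W_i\right].
\]
The first term is the welfare rate that would result if the whole capacity were allocated efficiently and waiting were free. Minimizing $R$ is the same as maximizing long-run welfare. As in \cite{J}, the planner knows $\lambda$, $\gamma$ and the law of $V$. We compare three nested classes of policies.

\begin{description}
\item[(D) Duration-based policies.] These are induced by a single price function of the duration, as in \cite{J}. The pairs $(S_i,V_i)$ are iid, $S_i$ is a function of $V_i$, $\lambda ES_1<1$ and $ES_1^2<\infty$.
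\item[(U) Unmonitored policies.] Each $S_i$ is a measurable function of
\[
(U,\ V_1,\ldots,V_i,\ I_1,\ldots,I_{i-1}),
\]
where the randomization $U$ is independent of $(V_j,A_j)_{j\ge1}$.
\item[(A) All policies.] These may use the queue, and even the future.
\end{description}

Denote the infima of the loss over these classes by $R_D(\gamma)\ge R_U(\gamma)\ge R_A(\gamma)$. By Theorem 1 of \cite{J}, $R_D(\gamma)$ is the loss of the optimal quadratic price.

Class (U) covers every rule that computes the price function of a customer from the starting and ending times of all earlier services, when he responds according to his own utility. It even lets the planner observe the utilities and dictate the durations. The tariffs constructed below use only the record of past services. Every customer appears in this record, including one who leaves as soon as he reaches the server.

Multiplying all times by $\lambda$ and replacing $V(s)$ by $V(s/\lambda)$ changes none of $R$, $D$ and $\gamma$. Hence \emph{we take $\lambda=1$ everywhere except in Section \ref{sec:main}}. Define
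\[
\ell_i(s)\equiv\int_s^{S_i(x_0)}[V_i(t)-x_0]\,dt\ge0,\qquad
\psi_i(y)\equiv\int_0^y[S_i(x_0-z)-1]\,dz .
\]
Thus $\ell_i(s)$ is the cost of distorting the duration of customer $i$ from $S_i(x_0)$ to $s$. Fix $u_0>0$ so small that, for $|u|\le u_0$, the local inverse $x(u)\equiv D^{-1}(1+u)$ is defined and is at least $x_1$. To \emph{assign the drift $u$} to a customer is to charge him the rate $x(u)$. His mean duration is then $1+u$.

\begin{proposition}\label{prop:loss}
For every policy,
\begin{equation}\label{loss}
R=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nE\left[\ell_i(S_i)+x_0I_i+\gamma W_i\right].
\end{equation}
For $s\ge0$ and $|y|\le x_0-x_1$,
\begin{equation}\label{dual}
\ell_i(s)\ge y(s-1)-\psi_i(y),\qquad|\psi_i(y)|\le|y|\,[1+S_i(x_1)].
\end{equation}
Finally, as $y\to0$ and $u\to0$,
\begin{equation}\label{quad}
E\psi_i(y)\sim\frac{\eta y^2}2,\qquad E\ell_i\big(S_i(x(u))\big)\sim\frac{u^2}{2\eta}.
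\end{equation}
\end{proposition}
\begin{proof} See Appendix. \end{proof}

\section{The main result}\label{sec:main}

Let $B$ be a standard Brownian motion. For $M>0$ and a function $\beta$, put
\[
J(\beta,M)\equiv E\int_0^{\tau\wedge M}[1-\beta(t)-B(t)]\,dt,\qquad
\tau\equiv\inf\{t\ge0;\,\beta(t)+B(t)\le0\}.
\]
Let $K$ be the supremum of $J(\beta,M)$ over all $M>0$ and all deterministic Lipschitz functions $\beta$. This is a numerical constant, and the Appendix shows that $4/27\le K\le4/\pi$. Also put $\sigma^2\equiv\lambda^2ES(x_0)^2$.

\begin{theorem}\label{thm}
Fix $\lambda$ and a law of $V$ for which Assumption \ref{as} holds. Then, as $\gamma\downarrow0$,
\begin{equation}\label{main}
R_U(\gamma)\sim\left[\frac{\gamma^2\log(1/\gamma)\log\log(1/\gamma)}{6K\eta}\right]^{1/3}.
\end{equation}
This loss is asymptotically attained by tariffs that quote each customer a constant rate, determined by the durations of the earlier services in his busy period. Moreover, rates determined only by the number of these services achieve a loss of at most $[\sigma^{4/3}+o(1)]R_U(\gamma)$.
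\end{theorem}

\subsection{Comparison with the quadratic price and with monitoring}

The next proposition supplies the two benchmarks. Its exponents are those found in \cite{KR,QV} for controlled arrivals. A proof is included because the model is different.

\begin{proposition}\label{prop:bench}
Under the conditions of Theorem \ref{thm}, $R_D(\gamma)\sim\sigma\sqrt{2x_0\gamma}$, and $R_A(\gamma)/\gamma^{2/3}$ stays between two positive constants as $\gamma\downarrow0$. The order $\gamma^{2/3}$ is attained by a rate that depends on the customer's waiting time.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Hence $R_U/R_D\to0$: asymptotically, all the loss of the quadratic price can be removed without seeing the queue, and without billing anyone for arrivals during his service. On the other hand, $R_U/R_A\to\infty$, so the record is not a complete substitute for monitoring.

The right-hand side of \eqref{main} depends on the customers only through $\eta$. The value $x_0$ of the server's time and the variability $\sigma$ of the durations, which determine the loss of the quadratic price, do not appear in it.

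\subsection{The source of the logarithms}

Here is an informal explanation. Idle periods are costly, so the planner wants long busy periods, say of about $L^2$ customers. Waiting times are then of order $L$. Such a busy period has to survive about $\log L$ doublings of its length. Since the planner cannot react to the queue, she needs a safety margin of $\sqrt{2n\log\log L}$ after $n$ customers. She builds it by giving discounts to the early customers. By \eqref{quad}, these discounts cost about
\[
\frac1{2\eta}\sum_{n\le L^2}\frac{\log\log L}{2n}\approx\frac{\log L\,\log\log L}{2\eta}
\]
per busy period. The loss per customer is thus of order $L^{-2}\log L\log\log L+\gamma L$, and minimizing over $L$ gives the order in \eqref{main}.

\section{Proof}\label{sec:proof}

The proof has two stages. The first bounds the loss from below by optimizing over all boundaries. The second constructs a tariff that follows a nearly optimal boundary.

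For a large integer $L$, define
\[
a\equiv\sqrt{2\log\log L},\qquad\Lambda\equiv a^2\log L.
\]
In each stage we fix a constant $c>0$ and choose integers $L=L(\gamma)\to\infty$ with $\gamma L^3\sim c\Lambda$. Then $\log L\sim\frac13\log(1/\gamma)$, and therefore
\begin{equation}\label{scale}
\gamma L\sim\left[\tfrac23\,c\,\gamma^2\log(1/\gamma)\log\log(1/\gamma)\right]^{1/3}.
\end{equation}
It suffices to show that, for small $\gamma$, $R_U\ge\gamma L$ whenever $c<1/(4\eta K)$, and $R_U\le\gamma L$ for values of $c$ arbitrarily close to $1/(4\eta K)$.

Both stages use the following description of a busy period. Suppose that customer $i$ starts one under an unmonitored policy, and condition on $U$ and $(V_j,A_j)_{j<i}$. Renumber the customers $i,i+1,\ldots$ as $1,2,\ldots$. Let $s_1,s_2,\ldots$ be the durations that the policy prescribes if all further idle times are zero. They are functions of the utilities, so they are independent of $A_1,A_2,\ldots$. Put
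\begin{equation}\label{walk}
b_n\equiv\sum_{k=1}^n(s_k-1),\qquad Z_n\equiv\sum_{k=1}^n(A_k-1),\qquad Q_n\equiv b_n-Z_n.
\end{equation}
By \eqref{lindley}, the busy period almost surely has $N\equiv\inf\{n\ge1;\,Q_n\le0\}$ customers. For $k\le N$, its $k$th customer waits $Q_{k-1}$ and is served for $s_k$.

\subsection{Optimization}

Set
\[
m\equiv\lfloor L^2/(\log L)^3\rfloor,\qquad k_0\equiv\lceil(\log L)^4\rceil,\qquad y_k\equiv\frac a{2\eta\sqrt{k\vee k_0}}.
\]
For a deterministic sequence $b$ with $b_0=0$, define $Q$ and $N$ as above, and let
\[
p(b)\equiv P(N>m),\qquad H(b,h)\equiv\sum_{m\le n<h}E[L-Q_n;\,N>n].
\]
Call $b$ \emph{viable} if $p(b)\ge(\log L)^{-2}$. The first lemma shows that a viable boundary must grow. The second bounds the gain from surviving. Both are proved in the Appendix.

\begin{lemma}\label{lem:cost}
Uniformly over viable $b$, as $L\to\infty$,
\[
\sum_{k=1}^my_k(b_k-b_{k-1})\ge[1-o(1)]\frac\Lambda{2\eta}.
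\]
\end{lemma}

\begin{lemma}\label{lem:gain}
For all $b$ and all integers $h>m$, $H(b,h)\le8L^3p(b)$. Uniformly over viable $b$ and $h>m$, as $L\to\infty$,
\[
H(b,h)\le[K+o(1)]L^3p(b).
\]
\end{lemma}

Fix $c<1/(4\eta K)$. We claim that
\begin{equation}\label{cycle}
E\sum_{k=1}^{N\wedge h}\left[\ell_k(s_k)+\gamma Q_{k-1}-\gamma L\right]\ge-o(1),
\end{equation}
uniformly over unmonitored policies, histories before the busy period, and integers $h\ge1$.

Since $\gamma Lm=O(\Lambda/(\log L)^3)\to0$, the claim holds when $h\le m$. Let $h>m$ and condition on the utilities, which fixes $b$. The conditional expectation of the sum in \eqref{cycle} is at least
\begin{equation}\label{cond}
p(b)\sum_{k=1}^m\ell_k(s_k)-\gamma Lm-\gamma H(b,h).
\end{equation}
If $b$ is not viable, Lemma \ref{lem:gain} gives $\gamma H(b,h)\le8\gamma L^3/(\log L)^2\to0$. So \eqref{cond} is at least $-o(1)$.

To treat viable $b$, note that $\max_ky_k\to0$ and $\sum_{k\le m}y_k^2\sim\Lambda/(2\eta^2)$. By \eqref{quad}, $\sum_{k\le m}E\psi_k(y_k)\sim\Lambda/(4\eta)$. Hence \eqref{dual} and Lemma \ref{lem:cost} give
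\[
\sum_{k=1}^m\ell_k(s_k)\ge[1-o(1)]\frac\Lambda{4\eta}-\Delta,\qquad
\Delta\equiv\sum_{k=1}^m[\psi_k(y_k)-E\psi_k(y_k)].
\]
By Lemma \ref{lem:gain}, $\gamma H(b,h)\le[cK+o(1)]\Lambda p(b)$. Fix $c'$ with $0<c'<1/(4\eta)-cK$. For small $\gamma$, \eqref{cond} is at least $p(b)(c'\Lambda-\Delta)-o(1)$.

In both cases \eqref{cond} is at least $-(\Delta-c'\Lambda)^+-o(1)$. The terms of $\Delta$ are independent and centered, and they do not depend on the policy. By \eqref{dual}, $E\Delta^4=O\big((\sum_{k\le m}y_k^2)^2\big)=O(\Lambda^2)$. Thus
\[
E(\Delta-c'\Lambda)^+\le\frac{E\Delta^4}{(c'\Lambda)^3}\to0,
\]
which proves \eqref{cycle}.

Take $\gamma$ so small that the right-hand side of \eqref{cycle} is at least $-x_0$. Apply \eqref{cycle} with $h=n-i+1$ to each busy period that is started by a customer $i\le n$. Summing, in the original numbering,
\[
\sum_{i=1}^nE[\ell_i(S_i)+\gamma W_i-\gamma L]\ge-x_0\Big[1+\sum_{i<n}P(I_i>0)\Big].
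\]
Under an unmonitored policy, the exponential variable $A_i$ is independent of $W_i+S_i$, so $P(I_i>0)=EI_i$. Now \eqref{loss} yields $R\ge\gamma L$.

\subsection{Reverse engineering}

Fix $\varepsilon\in(0,1)$, $M>0$ and a Lipschitz function $\beta$ with $J\equiv J(\beta,M)>0$. In particular, $\beta(0)>0$. Take $c=(1+\varepsilon)^3/(4\eta J)$ and put
\[
n_0\equiv\lceil a^6\rceil,\qquad n_*\equiv\lfloor ML^2\rfloor,\qquad
\hat b_n\equiv\big[(1+\varepsilon)a\sqrt n\,\big]\wedge\big[L\beta(n/L^2)\big].
\]
The tariff assigns a drift $u_n$ to the $n$th customer of each busy period, so that $s_n=S_n(x(u_n))$. As in \eqref{walk}, all sequences are defined as if the busy period never ended.

\begin{description}
\item[Phase I ($n\le n_0$).] Set $u_n=u_0$.
\item[Phase II ($n_0<n\le n_*$).] Divide the customers into blocks $(n_j,n_{j+1}]$, $j\ge0$, where $n_{j+1}=n_j+d_j$ and $d_j=\lceil n_j/a\rceil$. The last block is cut at $n_*$. Let $G_j$ be the sum of $s_n-1-u_n$ over block $j$. Put $\hat G_j=G_j$ if $|G_j|\le a^{3/4}\sqrt{n_j}$ and $\hat G_j=0$ otherwise, with $\hat G_{-1}=0$. For $n$ in block $j$, set
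\[
u_n=\hat b_n-\hat b_{n-1}-\hat G_{j-1}/d_j.
\]
\item[Phase III ($n>n_*$).] Set $u_n=-a/L$.
\end{description}

In Phase II the tariff follows $\hat b$, and each block offsets the random deviations of the durations in the preceding block. The tracking error is
\[
e_n\equiv(b_n-b_{n_0})-(\hat b_n-\hat b_{n_0}),\qquad n_0\le n\le n_*.
\]
The next two lemmata are proved in the Appendix.

\begin{lemma}\label{lem:track}
As $L\to\infty$, the following hold, with $n$ ranging over Phase II.
\begin{enumerate}
\item $\max_n|u_n|$ has a deterministic bound that tends to zero, and $E\sum_nu_n^2\le[(1+\varepsilon)^2/2+o(1)]\Lambda$.
\item With probability tending to one, $|e_n|\le2a^{3/4}\sqrt n$ for all $n$.
\item $E\max_ne_n^2=o(L^2)$.
\end{enumerate}
\end{lemma}

In particular, the tariff is well defined for large $L$.

\begin{lemma}\label{lem:limit}
As $L\to\infty$, $E[Q_{n_*}^2\mid N>n_0]=O(L^2)$ and
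\[
E\Big[\sum_{n_0\le n<N\wedge n_*}(L-Q_n)\;\Big|\;N>n_0\Big]\ge[J-o(1)]L^3.
\]
\end{lemma}

We now bound, phase by phase, the quantity
\begin{equation}\label{total}
x_0+E\sum_{k=1}^N[\ell_k(s_k)+\gamma Q_{k-1}-\gamma L].
\end{equation}

Phase I contributes at most $O(n_0^2)=o(\Lambda)$. In this phase $Q$ is a random walk with a fixed step distribution of positive mean. Hence $P(N>n_0)$ is bounded away from zero.

The durations in Phase II are independent of Phase I. By \eqref{quad} and Lemmata \ref{lem:track} and \ref{lem:limit}, Phase II contributes at most
\[
P(N>n_0)\left[\frac{(1+\varepsilon)^2}{4\eta}-cJ+o(1)\right]\Lambda.
\]
The bracket has a negative limit.

For Phase III, condition on $N>n_*$ and $Q_{n_*}=q$. From then on, $Q$ is a random walk with drift $-a/L$, whose steps have a second moment $v=O(1)$. Its undershoot $-Q_N$ is exponential with mean one. Wald's identity, and summation of the expected increments of $Q_n^2$, give
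\[
\frac aL\,E(N-n_*)=q+1,\qquad\frac{2a}L\,E\sum_{n_*\le n<N}Q_n\le q^2+vE(N-n_*).
\]
Average over $q$ by means of Lemma \ref{lem:limit}. The expected number of customers in Phase III is $O(L^2/a)$, their distortion cost is $O(a)$, and their waiting cost is $O(\gamma L^3/a)$. So this phase contributes at most $o(\Lambda)$.

Consequently, \eqref{total} is negative for small $\gamma$. The busy periods are iid, $EN<\infty$, and each is followed by an idle time of mean one. The policy is stable, because $EW_i\le E\sum_{n<N}Q_n<\infty$ for every $i$. The renewal reward theorem and \eqref{loss} give $R<\gamma L$. Letting $\varepsilon\downarrow0$ and $J\uparrow K$ in \eqref{scale} proves \eqref{main} and shows that it is attained as claimed.

It remains to prove the last statement of Theorem \ref{thm}. Set every $\hat G_j$ to zero, so that $u_n$ is deterministic, and use
\[
n_*=\lfloor ML^2/\sigma^2\rfloor,\qquad
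\hat b_n=\big[(1+\varepsilon)\sigma a\sqrt n\,\big]\wedge\big[L\beta(\sigma^2n/L^2)\big].
\]
The bound on $\sum u_n^2$, which is now just \eqref{energy} below, is multiplied by $\sigma^2$. In Phase II the increments $s_n-u_n-A_n$ of $Q_n-\hat b_n$ are independent and centered, with uniformly bounded exponential moments. Their variances tend uniformly to $1+\operatorname{Var}S(x_0)=\sigma^2$. Indeed, $E|S(x(u))-S(x_0)|=|u|$ and $S(x(u))\le S(x_1)$, so $S(x(u))\to S(x_0)$ in mean square.

Thus the proof of Lemma \ref{lem:limit} applies with $e_n$ omitted and with the partial sums of $A_n+u_n-s_n$ in place of $Z_n-Z_{n_0}$. Estimate \eqref{lil} holds with its threshold multiplied by $\sigma$, and the invariance principle for triangular arrays holds on the time scale $L^2/\sigma^2$. This replaces $J$ by $J/\sigma^2$. The bound on \eqref{total} then goes through with $c$ multiplied by $\sigma^4$, and \eqref{scale} gives the factor $\sigma^{4/3}$. \hfill$\blacksquare$

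\section{Future research}\label{sec:future}

Theorem \ref{thm} is asymptotic, and it leaves several questions open.
\begin{enumerate}
\item What is the value of $K$, and what is the shape of an optimal boundary?
\item How small must $\gamma$ be before the billing record brings a substantial gain over the quadratic price?
\item What is the optimal unmonitored loss when customers may balk, or when there are several servers?
\end{enumerate}

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:loss}}

By the definition of $\ell_i$,
\[
\int_0^{S_i}V_i(t)\,dt=\int_0^{S_i(x_0)}V_i(t)\,dt+x_0[S_i-S_i(x_0)]-\ell_i(S_i).
\]
The first term on the right lies in $[0,V_i(0)S_i(x_0)]$, so it is integrable. Also $ES_i(x_0)=1$, and \eqref{lindley} gives $\sum_{i\le n}E(S_i-1)=EW_{n+1}-\sum_{i\le n}EI_i$. Stability now implies \eqref{loss}.

For $x\ge x_1$,
\[
\max_{s\ge0}\int_0^s[V_i(t)-x]\,dt=\int_0^\infty[V_i(t)-x]^+dt=\int_x^\infty S_i(z)\,dz,
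\]
and the maximum is attained at $S_i(x)$. Using this at $x_0$ and at $x_0-y$ gives the first inequality in \eqref{dual}, with equality at $s=S_i(x_0-y)$. The second holds because $S_i(\cdot)$ is nonincreasing.

Finally, $E\psi_i(y)=\int_0^y[D(x_0-z)-1]\,dz\sim\eta y^2/2$. For $y=x_0-x(u)\sim u/\eta$, the equality case gives $E\ell_i(S_i(x(u)))=yu-E\psi_i(y)\sim u^2/(2\eta)$. \hfill$\blacksquare$

\subsection*{Auxiliary lemmata}

\begin{lemma}\label{lem:tail}
Let the process $X$ and the deterministic function $\beta$ be right-continuous with left limits. Suppose that, for all $t\ge0$ and integers $v\ge1$, $X(t+v)-X(t)$ is independent of $(X(s))_{s\le t}$ and has a density bounded by $v^{-1/2}$. Put
\[
\tau\equiv\inf\{t\ge0;\,\beta(t)+X(t)\le0\},\qquad g(t)\equiv E[1-\beta(t)-X(t);\,\tau>t].
\]
Then $\int_0^\infty g^+(t)\,dt\le8$, and $\int_M^\infty g^+(t)\,dt\le16/\sqrt M$ for every integer $M\ge1$.
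\end{lemma}

\begin{proof}
Let $F(t)\equiv P(\tau>t)$. For $t\ge v$, conditioning on the path up to time $t-v$ gives
\begin{equation}\label{dens}
g(t)+F(t)\le\frac{F(t-v)}{\sqrt v}\int_0^2(2-q)\,dq=\frac{2F(t-v)}{\sqrt v}.
\end{equation}
With $v=4$, this yields $g^+(t)\le F(t-4)-F(t)$. Since also $g\le F$, for every $s\ge0$,
\[
\int_s^\infty g^+(t)\,dt\le4F(s)+\int_{s+4}^\infty[F(t-4)-F(t)]\,dt\le8F(s).
\]
Taking $s=0$ proves the first claim. If $s\ge M$ and $g(s)>0$, then \eqref{dens} with $v=M$ gives $F(s)\le2/\sqrt M$. Let $s$ approach the infimum of such points, if there are any, to get the second claim.
\end{proof}

\begin{lemma}\label{lem:K}
$4/27\le K\le4/\pi$. Moreover, $J(\beta,M)\le K$ for every right-continuous step function $\beta$ with finitely many jumps in $[0,M]$.
\end{lemma}

\begin{proof}
Brownian increments have densities bounded by $(2\pi v)^{-1/2}$ for all real $v>0$. So the preceding proof works with $2/\pi$ in place of $4$, and $K\le4/\pi$. For $\beta(t)=q-\mu t$ with $q,\mu>0$, optional stopping gives $E\tau=q/\mu$ and
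\[
E\int_0^\tau[\beta(t)+B(t)]\,dt=\frac{q^2}{2\mu}+\frac q{2\mu^2}.
\]
Taking $q=2/3$, $\mu=3/2$ and $M\to\infty$ shows that $K\ge4/27$.

A step function may be replaced by its lower semicontinuous version, since this changes $\tau$ only on a null event. This version is the increasing limit of the Lipschitz functions $\beta_k(t)=\min_{s\le M}[\beta(s)+k|t-s|]$. If $\beta+B>0$ on $[0,t]$, then by compactness $\beta_k+B>0$ on $[0,t]$ for large $k$. Hence the hitting times, truncated at $M$, converge. By dominated convergence, $J(\beta_k,M)\to J(\beta,M)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:cost}}

The argument uses geometrically spaced times, as in the classical proof of the law of the iterated logarithm. For $\theta\ge0$, $\log Ee^{-\theta(A_1-1)}=\theta-\log(1+\theta)\le\theta^2/2$. Therefore
\begin{equation}\label{lowtail}
P(Z_k\le-2a\sqrt k)\le e^{-2a^2}=(\log L)^{-4}.
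\end{equation}
In particular, a viable $b$ satisfies $b_k\ge-2a\sqrt k$ for all $k\le m$.

Fix $\varepsilon\in(0,1)$ and let $\mathcal B$ be the set of $k\in[k_0,m)$ with $b_k<(1-\varepsilon)a\sqrt k$. We first show that, uniformly over viable $b$,
\begin{equation}\label{bad}
\sum_{k\in\mathcal B}\frac1k=o(\log L).
\end{equation}
Fix an integer $r\ge2$ with $1-\varepsilon+2/\sqrt r\le(1-\varepsilon/2)\sqrt{1-1/r}$. Let $k_1=\min\mathcal B$, and let $k_{j+1}$ be the least element of $\mathcal B$ that is at least $rk_j$. This produces $\nu=O(\log L)$ points, and the sum in \eqref{bad} is at most $\nu(1+\log r)$.

If $N>m$ and $Z_{k_j}>-2a\sqrt{k_j}$ for all $j$, then
\[
Z_{k_{j+1}}-Z_{k_j}\le(1-\varepsilon/2)\,a\sqrt{k_{j+1}-k_j},\qquad1\le j<\nu.
\]
These $\nu-1$ events are independent. Since $k_{j+1}-k_j\ge k_0$, the Berry--Esseen theorem shows that each of them fails with probability at least
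\[
(\log L)^{-(1-\varepsilon/2)^2+o(1)}-O\big((\log L)^{-2}\big)\ge(\log L)^{-1+\varepsilon/2}
\]
for large $L$. Together with \eqref{lowtail}, this gives
\[
(\log L)^{-2}\le p(b)\le O\big((\log L)^{-3}\big)+\exp\big[-(\nu-1)(\log L)^{-1+\varepsilon/2}\big].
\]
Hence $\nu=O\big((\log L)^{1-\varepsilon/2}\log\log L\big)$, which proves \eqref{bad}.

Summation by parts gives
\[
\sum_{k=1}^my_k(b_k-b_{k-1})=y_mb_m+\sum_{k=k_0}^{m-1}(y_k-y_{k+1})b_k.
\]
Here $y_mb_m\ge-a^2/\eta$, and $(y_k-y_{k+1})\sqrt k\sim a/(4\eta k)$ uniformly in $k\ge k_0$. Use $b_k\ge-2a\sqrt k$ on $\mathcal B$ and $b_k\ge(1-\varepsilon)a\sqrt k$ elsewhere. Since $\sum_{k_0\le k<m}1/k\sim2\log L$, \eqref{bad} shows that the right-hand side is at least $[1-\varepsilon-o(1)]\Lambda/(2\eta)$. Let $\varepsilon\downarrow0$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:gain}}

We may assume that $p(b)>0$. Work under $P(\,\cdot\mid N>m)$, and put
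\[
X(t)\equiv-Z_{m+\lfloor tL^2\rfloor}/L,\qquad\beta(t)\equiv b_{m+\lfloor tL^2\rfloor}/L.
\]
By Stirling's formula, a sum of $k$ independent unit exponentials has a density bounded by $k^{-1/2}$. So Lemma \ref{lem:tail} applies. In its notation,
\begin{equation}\label{Hg}
\frac{H(b,h)}{L^3p(b)}=\int_0^{h'}g(t)\,dt,\qquad h'\equiv\frac{h-m}{L^2}.
\end{equation}
This proves the first claim.

For the second, take any sequence of triples $(L,b,h)$ with $L\to\infty$ and $b$ viable, along which \eqref{Hg} has a limit. We show that the limit is at most $K$. Viability gives $EX(0)^2\le m(\log L)^2/L^2\to0$.

\emph{Step 1: Truncation.} Fix an integer $M\ge1$ and a number $\kappa\ge1$. By Lemma \ref{lem:tail}, replacing $h'$ by $h'\wedge M$ lowers \eqref{Hg} by at most $16/\sqrt M$. By Doob's inequality, $E\sup_{t\le M}X(t)^2\le10M$ for large $L$.

Next replace $\beta$ by $\beta\wedge\kappa$. This can only raise $1-\beta-X$. It can shorten $\tau\wedge M$ only if $\inf_{t\le M}X(t)\le-\kappa$. Since $1-\beta-X\le1$ before $\tau$, \eqref{Hg} is lowered by at most $10M^2/\kappa^2$.

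Both errors can be made arbitrarily small, so we may assume that $h'\le M$ and $\beta\le\kappa$. Then $|1-\beta(t)-X(t)|1_{\{\tau>t\}}$ has a second moment that is bounded uniformly in $L$ and $t\le M$. Below, implicit constants may depend on $M$ and $\kappa$, but not on $\varepsilon$.

\emph{Step 2: An interval with few crossings.} Fix $\varepsilon\in(0,1)$. One of the disjoint intervals $(\varepsilon^{4i+5},\varepsilon^{4i+1}]$, $0\le i<\lceil1/\varepsilon\rceil$, contains $\tau$ with probability at most $\varepsilon$. Along a subsequence it is always the same interval $(\delta,\delta']$. Thus
\[
\delta=\varepsilon^4\delta',\qquad\delta'\le\varepsilon,\qquad P(\delta<\tau\le\delta')\le\varepsilon.
\]

\emph{Step 3: Coupling.} The increments of $X$ after time $\delta$ are independent of $(X(t))_{t\le\delta}$. By Donsker's theorem and the Skorokhod representation, we can construct a Brownian motion $B$, independent of $(X(t))_{t\le\delta}$, such that
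\[
\sup_{\delta\le t\le M}\big|[X(t)-X(\delta)]-[B(t)-B(\delta)]\big|\to0
\]
in probability. Let $\rho\equiv\varepsilon\sqrt{\delta'}$. Since $E[X(\delta)-B(\delta)]^2\to2\delta$, Chebyshev's inequality gives
\begin{equation}\label{couple}
P\Big(\sup_{\delta\le t\le M}|X(t)-B(t)|>\rho\Big)\le8\varepsilon^2+o(1).
\end{equation}

For $t\in[\delta',M]$, let $\Gamma_z(t)$ be the event that $\beta+z+B>0$ throughout $[\delta',t]$. It increases with $z$. By the Markov property at time $\delta'$, $P(\Gamma_\rho(t))-P(\Gamma_{-\rho}(t))$ is at most the total variation distance between the normal laws with variance $\delta'$ and means $\pm\rho$. This distance is at most $\rho/\sqrt{\delta'}=\varepsilon$.

The events $\{\tau>t\}$ and $\{\tau>\delta\}\cap\Gamma_0(t)$ agree outside three events: $\{\delta<\tau\le\delta'\}$, the event in \eqref{couple}, and $\Gamma_\rho(t)\setminus\Gamma_{-\rho}(t)$. Also, $B$ is independent of $\{\tau>\delta\}$. The Cauchy--Schwarz inequality therefore gives, for large $L$ and uniformly in $t\in[\delta',M]$,
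\[
g(t)=P(\tau>\delta)\,E[1-\beta(t)-B(t);\,\Gamma_0(t)]+O(\sqrt\varepsilon).
\]

\emph{Step 4: Comparison with $K$.} Let $\tilde\beta$ equal $\kappa$ on $[0,\delta')$ and $\beta$ afterwards. The process $\tilde\beta+B$ reaches zero before $\delta'$ with probability at most $\delta'/\kappa^2\le\varepsilon$. Times $t<\delta'$ contribute $O(\varepsilon)$ to both \eqref{Hg} and $J(\tilde\beta,h')$. Hence, by Lemma \ref{lem:K},
\[
\int_0^{h'}g(t)\,dt=P(\tau>\delta)J(\tilde\beta,h')+O(\sqrt\varepsilon)\le K+O(\sqrt\varepsilon).
\]
Let $\varepsilon\downarrow0$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:track}}

There are $O(a\log L)$ blocks, and $n_j/a\le d_j\le2n_j/a$. An increment of the minimum of two sequences is bounded in absolute value by the larger of their absolute increments. Therefore
\begin{equation}\label{energy}
\sum_{n_0<n\le n_*}(\hat b_n-\hat b_{n-1})^2\le\sum_{n_0<n\le n_*}\frac{(1+\varepsilon)^2a^2}{4(n-1)}+O(1)
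=\Big[\frac{(1+\varepsilon)^2}2+o(1)\Big]\Lambda.
\end{equation}
For the same reason, and by the definition of $\hat G_j$, $|u_n|=O(a^{7/4}/\sqrt{n_0}+1/L)\to0$.

The variables $\chi_n\equiv s_n-1-u_n$ are martingale differences, and $|\chi_n|\le S_n(x_1)+1+u_0$. Hence $EG_j^2=O(d_j)$, and
\[
E\sum_jd_j(\hat G_{j-1}/d_j)^2=O(a\log L)=o(\Lambda).
\]
With \eqref{energy} and Minkowski's inequality, this proves part 1.

Let $G_j^*$ be the largest absolute partial sum of the $\chi_n$ within block $j$. By Assumption \ref{as}, there is a constant $C$ such that $E[e^{\theta\chi_n}\mid V_1,\ldots,V_{n-1}]\le e^{C\theta^2}$ for all small $|\theta|$. Apply the maximal inequality to the exponential supermartingales with $\theta=\pm a^{3/4}\sqrt{n_j}/(2Cd_j)$, which tends to zero uniformly in $j$. This gives
\begin{equation}\label{block}
P(G_j^*>a^{3/4}\sqrt{n_j})\le2e^{-a^{5/2}/(8C)}.
\end{equation}
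Since $\log L=e^{a^2/2}$, the right-hand side decays faster than every power of $\log L$. For $n$ in block $j$,
\[
e_n=\sum_{n_j<k\le n}\chi_k+\frac{n_{j+1}-n}{d_j}\,\hat G_{j-1}+\sum_{i<j}(G_i-\hat G_i).
\]
A union bound in \eqref{block} proves part 2.

By the Burkholder and Doob inequalities, $E(G_j^*)^4=O(d_j^2)$. Thus $E\max_j(G_j^*)^4=O(\sum_jd_j^2)=O(L^4/a)$. By H\"older's inequality and \eqref{block},
\[
\Big\|\sum_j|G_j-\hat G_j|\Big\|_2\le\sum_j\|G_j\|_4\,P(G_j\ne\hat G_j)^{1/4}=o(L).
\]
These two bounds prove part 3. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:limit}}

Condition on $N>n_0$. This event has probability bounded away from zero, and it does not affect $(V_n,A_n)_{n>n_0}$. For $n_0\le n\le n_*$,
\begin{equation}\label{Qdec}
Q_n=(Q_{n_0}-\hat b_{n_0})+\hat b_n+e_n-(Z_n-Z_{n_0}).
\end{equation}
The first term has second moment $O(n_0^2)=o(L^2)$. It is positive with probability tending to one, because $Q_{n_0}/n_0\to u_0$ and $\hat b_{n_0}=o(n_0)$. Since $|\hat b_{n_*}|=O(L)$, the bound on $EQ_{n_*}^2$ follows from \eqref{Qdec} and Lemma \ref{lem:track}.

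Write $Q_n=Q_n'\wedge Q_n''$, where $Q'_n$ and $Q''_n$ are obtained from \eqref{Qdec} by replacing the term $\hat b_n$ by $(1+\varepsilon)a\sqrt n$ and by $L\beta(n/L^2)$, respectively.

Put $r=1+\varepsilon/2$, and cover $[n_0,n_*]$ by $O(\log L)$ intervals $(t/r,t]$ with $t\ge n_0$. On such an interval $ra\sqrt n\ge a\sqrt{rt}$. The exponential maximal inequality with $\theta=a\sqrt{r/t}\to0$ gives
\[
P\Big(\max_{n_0\le n\le t}(Z_n-Z_{n_0})\ge a\sqrt{rt}\Big)\le e^{-[1-o(1)]ra^2/2}=(\log L)^{-r+o(1)}.
\]
Summing over the intervals,
\begin{equation}\label{lil}
P\big(Z_n-Z_{n_0}\ge(1+\varepsilon/2)a\sqrt n\ \text{ for some }n\in[n_0,n_*]\big)\to0.
\end{equation}
By \eqref{lil} and part 2 of Lemma \ref{lem:track}, $Q'$ stays positive on $[n_0,n_*]$ with probability tending to one. On that event, $N\wedge n_*$ is the first time at which $Q''\le0$, truncated at $n_*$.

By Donsker's theorem and part 3 of Lemma \ref{lem:track}, $Q''_{\lfloor tL^2\rfloor\vee n_0}/L$ converges in law to $\beta+B$, uniformly on $[0,M]$. The limit starts above zero. Since $\beta$ is Lipschitz, the limit almost surely takes negative values immediately after it first reaches zero. So the truncated hitting time is almost surely continuous at the limit, and
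\[
L^{-3}\sum_{n_0\le n<N\wedge n_*}(L-Q_n'')\ \longrightarrow\ \int_0^{\tau\wedge M}[1-\beta(t)-B(t)]\,dt
\]
in law. The left-hand side is bounded in absolute value by $M(1+\max_n|Q_n''|/L)$, which has a bounded second moment. Hence its expectation tends to $J$. The lemma follows because $Q_n\le Q_n''$. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:bench}}

\emph{Duration-based policies.} Put $\delta=1-ES_1$. By \eqref{loss} and the Pollaczek--Khinchine formula,
\[
R=E\ell_1(S_1)+x_0\delta+\frac{\gamma ES_1^2}{2\delta}\ge E\ell_1(S_1)+\sqrt{2x_0\gamma ES_1^2}.
\]
Assigning to everyone the drift $-\sigma\sqrt{\gamma/(2x_0)}$ gives $R\le\sigma\sqrt{2x_0\gamma}+O(\gamma)$.

Conversely, consider policies with $R\to0$, so that $E\ell_1(S_1)\to0$. For $y>0$ we have $\ell_1(s)\ge y[S_1(x_0+y)-s]^+$, and hence
\[
E[S_1(x_0)-S_1]^+\le E\ell_1(S_1)/y+1-D(x_0+y).
\]
As $y$ is arbitrary, the left-hand side tends to zero. It follows that $\liminf ES_1^2\ge\sigma^2$, which gives the matching lower bound.

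\emph{A lower bound for all policies.} Take any $T=\lceil\gamma^{-2/3}\rceil$ consecutive customers $i,\ldots,i+T-1$. With sums running over them, put $Z=\sum(A_k-1)$. By \eqref{lindley},
\[
\sum(S_k-1)=Z+W_{i+T}-W_i-\sum I_k.
\]
Apply \eqref{dual} with $y=\varepsilon T^{-1/2}\operatorname{sgn}Z$, which is independent of the utilities. For small $\gamma$, \eqref{quad} gives
\[
E\sum\ell_k(S_k)+\frac\varepsilon{\sqrt T}\,E\Big[W_i+W_{i+T}+\sum I_k\Big]\ge\varepsilon\frac{E|Z|}{\sqrt T}-\eta\varepsilon^2.
\]
Since $E|Z|/\sqrt T\to\sqrt{2/\pi}$, we can fix $\varepsilon\in(0,1/2]$ so that the right-hand side exceeds a constant $c_1>0$. Divide by $T$ and average over $i$. As $2\varepsilon T^{-3/2}\le\gamma$, and $\varepsilon T^{-1/2}\le x_0$ for small $\gamma$, \eqref{loss} yields $R\ge c_1/T$.

\emph{An upper bound with monitoring.} As in \cite{QV}, we push a short queue away from zero with a drift inversely proportional to its size. Let
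\[
C_0=\tfrac12E\big[(S_1(x_1)+A_1)^2(1+A_1)^2\big],\qquad k=2C_0+2,\qquad w=1\vee(k/u_0).
\]
In this part only, let $L=\gamma^{-1/3}\ge w$. Put $Y_i=W_i+w$ and assign to customer $i$ the drift $u_i=k(1/Y_i-1/L)$. Then $(Y_i)$ is a Markov chain, and
\[
E[Y_{i+1}-Y_i\mid Y_i]=u_i+\iota_i,\qquad0\le\iota_i\equiv E[I_i\mid Y_i]\le e^{w-Y_i}.
\]
Also $|Y_{i+1}-Y_i|\le S_i(x_1)+A_i$ and $Y_i\le(1+A_i)Y_{i+1}$. For $f(y)=y/L-\log y$ and large $L$, we have $f'(Y_i)\iota_i\le e^{w-L}/L\le L^{-2}$. Taylor's formula therefore gives
\[
E[f(Y_{i+1})-f(Y_i)\mid Y_i]\le-k\Big(\frac1{Y_i}-\frac1L\Big)^2+\frac1{L^2}+\frac{C_0}{Y_i^2}\le-\frac1{Y_i^2}+\frac{k+1}{L^2}.
\]
Since $f$ is bounded below, the long-run average of $EY_i^{-2}$ is $O(L^{-2})$. The same then holds for $Eu_i^2$ and $EI_i$.

Finally, $E[Y_{i+1}^2-Y_i^2\mid Y_i]\le O(1)-2kY_i/L$. So $EY_n^2=O(n)$, which gives stability, and the long-run average of $EY_i$ is $O(L)$. By \eqref{loss} and \eqref{quad}, $R=O(L^{-2}+\gamma L)=O(\gamma^{2/3})$. \hfill$\blacksquare$

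\end{document}
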